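# SHARP STATISTICAL GUARANTEES FOR THE EM ALGORITHM: FROM COMPLETE-DATA TO OBSERVED-DATA ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general finite-sample theory of the EM algorithm, due to Balakrishnan, Wainwright and Yu, has two hypotheses that must be checked for each new latent variable model: contraction of the population update, and a uniform bound on the deviation of the sample update from it. This paper replaces both by one smoothness condition on the complete-data model, and strengthens the conclusion. The condition holds for regular exponential families and for Gaussian linear regression, and it does not restrict the mechanism by which data are hidden. Let $d$ be the dimension, and let $1-\omega$ be the largest fraction of missing information. We show that EM converges geometrically from every point within distance of order $\sqrt\omega$ of the truth, once $n\gtrsim d/\omega^2$, without sample splitting. Its error is of order $\sqrt{d/n}$ in the Fisher norm, and it agrees with the efficient linear estimator up to a second-order term. The radius, sample size, error and convergence exponent are optimal over this class of models up to constant factors. We also extend the guarantee to larger balls on which the population update contracts. Applications include Gaussian mixtures with unknown and unequal covariances, and regression with covariates missing at any rate.

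*Key words and phrases.* EM algorithm, first-order EM algorithm, missing information, empirical process, finite-sample efficiency.

## 1. Introduction

The EM algorithm is usually chosen because the complete-data problem is easy. Its analysis, however, is normally carried out on the observed-data problem, whose likelihood is nonconcave and whose form changes with each mechanism for hiding data.

The classical theory is general but asymptotic. Dempster, Laird and Rubin [7] identified the limiting rate of convergence with the largest fraction of missing information, and Wu [18] gave conditions for convergence to stationary points. Balakrishnan, Wainwright and Yu [1] supplied a finite-sample theory. Suppose that the population update contracts toward the true parameter $\theta^*$ by a factor $\kappa$ on a ball of radius $r$, and that the sample update stays within $\varepsilon^{\rm unif}\le(1-\kappa)r$ of it throughout the ball. Their main result ([1], Theorems 2 and 5) is that

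$$\|\theta^t-\theta^*\|\le\kappa^t\|\theta^0-\theta^*\|+\frac{\varepsilon^{\rm unif}}{1-\kappa}.\tag{1.1}$$

Contraction is derived from a gradient smoothness condition, which they verify by separate calculations in three models. They bound $\varepsilon^{\rm unif}$ in one of these models, and use sample splitting in the other two.

Later work has followed two paths. The first obtains much finer results for particular models, including global convergence and nearly optimal rates for two Gaussians [6, 8, 20, 21], and guarantees for two regressions [13] and for separated Gaussians with spherical or shared covariance [2, 12]. The second keeps the generality of [1] and varies its hypotheses. Wu et al. [19] work with empirical contraction parameters, and Mallik [15] allows symmetry and misspecification and bounds $\varepsilon^{\rm unif}$ by the entropy of a class of observed-data functions. Linear convergence has also been derived from relative strong convexity [11], from a logarithmic Sobolev inequality [4] and from the spectrum of the linearized update [17]. In these general results, the size of the basin and the concentration of the sample update, where it is considered, remain to be determined for the observed-data model at hand.

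We show that both are determined by the complete-data model together with a single number, the smallest fraction $\omega$ of Fisher information that survives in the observations. Our contributions are as follows.

- **Contraction is automatic.** The population update contracts on a ball of radius $c\sqrt\omega$, where $c$ depends on neither the dimension nor the observation mechanism (Theorem 1). There are models in which the conditions of [1] cannot certify a radius larger than order $\omega$.
- **Uniform concentration is automatic.** For every observation mechanism, the gradient of the sample $Q$-function is uniformly within $C\sqrt{d/n}$ of its mean, with no logarithmic factor. The bound also has a localized form (Theorem 2).
- **The error is smaller than (1.1) suggests.** Inserting the two preceding facts into the theory of [1] would give error $\sqrt{d/n}/\omega$ for $n\gtrsim d/\omega^3$. We obtain error $\sqrt{d/(n\omega)}$ for $n\gtrsim d/\omega^2$, together with an efficient linear expansion of the iterates (Theorem 3). These orders cannot be improved in general (Proposition 1).
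- **The improvement extends to the balls of [1].** On a ball of $\kappa$-contraction, the hypothesis on $\varepsilon^{\rm unif}$ can be dropped, and the error is at most of order $\sqrt{d/(n(1-\kappa))}$ (Theorem 4).

Several of our ingredients have precedents. Le Cam and Yang [14] showed that asymptotic regularity survives a loss of information. Our population argument resembles the analysis of gradient methods for nonlinear equations in [9]. Localized deviation bounds for EM were developed for Gaussian mixtures in [8, 20]. Spokoiny [16] gave finite-sample expansions of the maximum likelihood estimate under conditions on the likelihood being maximized. Transferring exponential moments between nearby measures is familiar from PAC-Bayesian analysis [5]. The main new step is to apply such a transfer to the conditional law of the entire complete sample, which removes the need for any regularity assumption on the E-step.

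*Roadmap.* Section 2 fixes notation and explains the approach. Sections 3 and 4 give the population and sample results, each followed by consequences for specific models. Section 5 treats larger balls. All proofs are in Section 6.

## 2. Background and intuition

### 2.1. The EM and first-order EM updates

The complete data $X=(Y,Z)$ take values in a standard Borel space. They have a positive density $f_\theta$ with respect to a $\sigma$-finite measure, where $\theta$ ranges over an open convex set $\Omega\subseteq\mathbb R^d$. We write $P_\theta$ and $\mathbb E_\theta$ for the law and expectation, and abbreviate the subscript $\theta^*$ to $*$. We observe i.i.d. copies $y_1,\dots,y_n$ of $Y$ under $P_*$.

This setting includes any model in which $Z$ has a parametric density and $Y$ is produced from $Z$ by a Markov kernel that does not involve $\theta$, since the kernel can be absorbed into the dominating measure. Masking, censoring, rounding, added noise and random group actions are all of this form.

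Fix a regular conditional law $k_*(\cdot|y)$ of $X$ given $Y=y$ under $P_*$, and define

$$\Lambda_\theta(y)=\int\frac{f_\theta}{f_*}\,dk_*(\cdot|y),\qquad dk_\theta(\cdot|y)=\frac{f_\theta}{f_*\,\Lambda_\theta(y)}\,dk_*(\cdot|y).$$

Thus $\Lambda_\theta$ is the observed-data likelihood ratio, and integration against $k_\theta(\cdot|y)$ is $\mathbb E_\theta[\,\cdot\,|y]$. Up to additive terms that do not affect the algorithms, the log-likelihood and the $Q$-function are

$$\ell_n(\theta)=\frac1n\sum_{i=1}^n\log\Lambda_\theta(y_i),\qquad Q_n(\theta'|\theta)=\frac1n\sum_{i=1}^n\mathbb E_\theta\Big[\log\frac{f_{\theta'}}{f_\theta}\,\Big|\,y_i\Big].$$

The population version is $Q=\mathbb E_*Q_n$. Derivatives of $Q$ and $Q_n$ refer to the first argument. Both algorithms iterate $\theta^{t+1}=M_n(\theta^t)$, where

$$M_n(\theta)\in\arg\max_{\theta'\in\Omega}Q_n(\theta'|\theta)\quad\text{(standard EM)},\qquad M_n(\theta)=\theta+\alpha\nabla Q_n(\theta|\theta)\quad\text{(first-order EM)}.$$

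Any maximizer may be chosen. Replacing $Q_n$ by $Q$ defines the population update $M$.

### 2.2. Information and coordinates

Let $s_\theta=\nabla\log f_\theta$ and $m_\theta(y)=\mathbb E_\theta[s_\theta|y]$ be the complete-data and observed-data scores. The corresponding information matrices are

$$A=\mathbb E_*[s_*s_*^T],\qquad J=\mathbb E_*[m_*m_*^T]\preceq A.$$

We use the following coordinates throughout.

- Standard EM is invariant under reparameterization. We assume that $A$ is nonsingular, make a linear change of variables so that $A=I$, and set $\beta=1$.
- For first-order EM, we replace $\theta$ by $\theta/\sqrt\alpha$, so that the step size is one. We assume that in these coordinates $A\preceq(2-\beta)I$ for some $\beta\in(0,1]$. If the original $Q(\cdot|\theta^*)$ is $\lambda$-strongly concave and $\mu$-smooth, the step size $2/(\lambda+\mu)$ used in [1] gives $\beta=2\lambda/(\lambda+\mu)$.

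With these conventions, each theorem below applies to both algorithms.

**DEFINITION 1** (Information gap). The information gap is $\omega=\lambda_{\min}(J)$.

When $A=I$, the number $1-\omega$ is the largest fraction of missing information of [7].

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|u\|_J=(u^TJu)^{1/2}$ for the Fisher norm, and $\|u\|_{J^{-1}}$ for its dual. When $\omega>0$,

$$\sqrt\omega\,\|u\|\le\|u\|_J\le\sqrt2\,\|u\|,\qquad \|u\|/\sqrt2\le\|u\|_{J^{-1}}\le\|u\|/\sqrt\omega .$$

Since $0\preceq J\preceq(2-\beta)I$, we also have

$$\|(I-J)u\|^2\le\|u\|^2-\beta\|u\|_J^2,\qquad\|(I-J)u\|_J\le\|u\|_J.\tag{2.1}$$

The closed Euclidean ball of radius $\rho$ about $\theta^*$ is denoted by $\mathbb B(\rho)$.

### 2.3. From complete to observed data

Put $\Delta=\theta-\theta^*$. The ratio $\Lambda_\theta$ is a conditional expectation of the complete-data likelihood ratio, so it inherits the expansion $\Lambda_\theta=1+\langle\Delta,m_*\rangle+O(\|\Delta\|^2)$ in $L^2$. The linear term has norm at least $\sqrt\omega\|\Delta\|$. It therefore dominates up to distances of order $\sqrt\omega$, which is the source of our radius.

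At the sample level, the E-step for one observation can be very sensitive to $\theta$. We avoid estimating that sensitivity by imputing all $n$ observations at once. For fixed $\theta$, the imputed sample is i.i.d. with light tails. For two nearby parameters, the two imputation laws differ by a normalized complete-data likelihood ratio, whatever the observation mechanism. Tail bounds at the points of a net therefore extend to the whole ball.

## 3. Population-level analysis

### 3.1. A general guarantee of contraction

Our one regularity condition concerns the family $\{f_\theta\}$. It does not refer to the division of $X$ into observed and hidden parts.

**CONDITION 1** (Complete-data smoothness). For every $x$, the function $\theta\mapsto\log f_\theta(x)$ is concave and twice continuously differentiable on $\Omega$. There are $r>0$ with $\mathbb B(2r)\subset\Omega$, a number $K\ge1$, and a measurable matrix function $H$ such that

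$$-\nabla^2\log f_\theta(x)\preceq H(x),\qquad\mathbb E_\theta\exp\big(u^TH(X)u/K\big)\le2$$

for all $x$, all $\theta\in\mathbb B(2r)$ and all unit vectors $u$.

This is a pointwise counterpart of the smoothness condition on $Q(\cdot|\theta^*)$ in [1]. Unless stated otherwise, $c,C,c_1,\dots$ denote positive constants that depend only on $(K,r,\beta)$. In particular, they do not depend on $d$, $n$, $\omega$ or the observation mechanism.

**THEOREM 1.** *Under Condition 1, the update $M(\theta)$ exists for all $\theta\in\mathbb B(c)$ and satisfies*

$$\|M(\theta)-\theta^*\|^2\le\|\theta-\theta^*\|^2-\frac{3\beta}4\|\theta-\theta^*\|_J^2+C\|\theta-\theta^*\|^4.\tag{3.1}$$

*Consequently, if $\omega>0$, then*

$$\|M(\theta)-\theta^*\|\le\Big(1-\frac{\beta\omega}4\Big)\|\theta-\theta^*\|\qquad\text{for all }\theta\in\mathbb B(c\sqrt\omega).\tag{3.2}$$

**REMARKS.**

- The Jacobian of $M$ at $\theta^*$ is $I-J$, so no contraction factor can be smaller than $1-\omega$.
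- The radius in (3.2) is not available from Theorem 1 of [1]. When $A=I$, letting $\theta\to\theta^*$ shows that their gradient smoothness parameter satisfies $\gamma\ge1-\omega$. Suppose that the curvature of $Q(\cdot|\theta^*)$ falls to $1-c\rho$ somewhere in $\mathbb B(\rho)$, as it does for small $\rho$ in a one-parameter exponential family with nonzero skewness. Their requirement $\gamma<\lambda$ then forces $\rho=O(\omega)$.

### 3.2. Population-level consequences for specific models

To apply Theorem 1, one checks Condition 1 once for the complete-data family, and then bounds $\omega$ from below.

#### 3.2.1. Exponential families

Let $f_\theta(x)\propto\exp\langle\theta,S(x)\rangle$, let $\Omega$ be the interior of the natural parameter space, and suppose that $\operatorname{Cov}_*(S)=I$. There is always a finite $b\ge1$ such that

$$\mathbb E_*\exp\big(|\langle u,S-\mathbb E_*S\rangle|/b\big)\le2\qquad\text{for all unit vectors }u.\tag{3.3}$$

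**COROLLARY 1** (Exponential families). *Condition 1 holds with $K=20b^2$ and $r=1/(8b)$. Hence Theorem 1 holds for every observation mechanism, with constants that depend only on $b$.*

For a Gaussian vector with unknown mean, $b$ is a universal constant.

#### 3.2.2. General Gaussian mixtures

Consider a mixture of $k$ Gaussians in $\mathbb R^p$ whose weights, means and nonsingular covariances are all unknown. The labeled data form an exponential family of dimension $d=k(p+1)(p+2)/2-1$. We run standard EM and use natural parameters normalized so that $A=I$.

**COROLLARY 2** (General Gaussian mixtures). *Suppose that all true weights are at least $\pi_0$. There are universal constants $c,C$ such that (3.3) holds with $b=C/\sqrt{\pi_0}$, and such that $\omega\ge1/2$ whenever the Bayes misclassification rate is at most $c\pi_0^2$. In that case, $M$ contracts by a factor $7/8$ on a ball whose radius depends only on $\pi_0$.*

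#### 3.2.3. Symmetric mixtures and missing covariates

We now take the three models of [1], scaled to have unit noise variance. The first is the mixture $\frac12N(\theta,I)+\frac12N(-\theta,I)$. In the other two, $W\sim N(0,I)$ and $U\mid W\sim N(\langle\theta,W\rangle,1)$. In the mixture of regressions, we observe $W$ and the product of $U$ with a hidden uniform sign. In regression with missing covariates, we observe $U$, and each entry of $W$ is hidden independently with probability $\pi<1$.

**COROLLARY 3** (The three models of [1]). *In each model $A=I$, and Condition 1 holds with $K=3$ and any $r$. Hence (3.2) holds with a universal constant. Moreover,*

$$\omega\ge c\min\{1,\|\theta^*\|^2\}\quad\text{for both mixtures},\qquad\omega\ge\frac{1-\pi}{1+\pi\|\theta^*\|^2}\quad\text{for missing covariates},$$

*where $c>0$ is universal.*

## 4. Analysis of the sample-based updates

For $\delta\in(0,1)$, define

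$$\varepsilon=\sqrt{\frac{d+\log(1/\delta)}n},\qquad L=\log(1/\varepsilon),\qquad\xi=\nabla\ell_n(\theta^*)=\frac1n\sum_{i=1}^nm_*(y_i).$$

### 4.1. A uniform law for the E-step

The empirical process of interest is

$$D(\theta',\theta)=\nabla Q_n(\theta'|\theta)-\nabla Q(\theta'|\theta).$$

Its value at $(\theta^*,\theta^*)$ is $\xi$.

**THEOREM 2.** *Suppose that Condition 1 holds and $\varepsilon\le c$. For each fixed $\rho\in(0,r]$, with probability at least $1-\delta$, we have $\|\xi\|\le C\varepsilon$ and*

$$\sup_{\theta,\theta'\in\mathbb B(\rho)}\|D(\theta',\theta)-\xi\|\le C\big(\rho\,\varepsilon+\varepsilon^2L^3\big).\tag{4.1}$$

**REMARK.** Taking $\rho=r$ shows that the quantity $\varepsilon_Q^{\rm unif}(n,\delta)$ of [1] is at most $C\varepsilon$. The theorem does not require $\omega>0$, so it also applies to singular and nonidentifiable models.

### 4.2. Convergence and efficiency

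When $\omega>0$, define the efficient linear estimator

$$\bar\theta=\theta^*+J^{-1}\xi .$$

This oracle has mean $\theta^*$ and covariance exactly $J^{-1}/n$, the Cramér–Rao bound. The following is our main result.

**THEOREM 3.** *Suppose that Condition 1 holds, that $\omega>0$, and that*

$$n\ge C\,\frac{d+\log(1/\delta)}{\omega^2}.\tag{4.2}$$

*Let $\kappa_0=1-\beta\omega/16$. With probability at least $1-\delta$, simultaneously for all $\theta^0\in\mathbb B(c_1\sqrt\omega)$, the iterates exist and satisfy, for all $t\ge0$,*

$$\|\theta^t-\theta^*\|\le\kappa_0^t\|\theta^0-\theta^*\|+C\varepsilon/\sqrt\omega,\tag{4.3}$$

$$\|\theta^t-\theta^*\|_J\le3\kappa_0^t\|\theta^0-\theta^*\|_J+C\varepsilon,\tag{4.4}$$

$$\|\theta^t-\bar\theta\|_J\le3\kappa_0^t\|\theta^0-\bar\theta\|_J+C\zeta,\qquad\text{where }\ \zeta=\frac{\varepsilon^2}\omega+\frac{\varepsilon^2L^4}{\sqrt\omega}.\tag{4.5}$$

**REMARKS.**

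- The same sample is used at every step. Since the event is uniform in $\theta^0$, that sample may also be used to compute the initialization.
- Under (4.2), we have $\zeta\le C\varepsilon\sqrt{\varepsilon/\omega}$, while $\mathbb E\|\bar\theta-\theta^*\|_J^2=d/n$. For fixed $\delta$ and $n\omega^2/d\to\infty$, the eventual distance from EM to $\bar\theta$ is therefore of smaller order than $\sqrt{d/n}$ in the Fisher norm. This holds even if $d\to\infty$ and $\omega\to0$.
- A stationary point of $\ell_n$ gives a constant trajectory. Hence every stationary point in $\mathbb B(c_1\sqrt\omega)$, including the maximum likelihood estimate if it lies there, is within $C\zeta$ of $\bar\theta$ in the Fisher norm.

### 4.3. Finite-sample consequences for specific models

Substituting Corollaries 2 and 3 into Theorem 3 gives the following.

**COROLLARY 4** (Guarantees without sample splitting). *Each statement holds with probability at least $1-\delta$.*

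(a) *For the general Gaussian mixture, under the misclassification bound of Corollary 2, there are $c,C$ depending only on $\pi_0$ such that, if $n\ge C(kp^2+\log(1/\delta))$ and $\theta^0\in\mathbb B(c)$, then*

$$\|\theta^t-\theta^*\|\le\Big(\frac{31}{32}\Big)^t\|\theta^0-\theta^*\|+C\sqrt{\frac{kp^2+\log(1/\delta)}n}.$$

(b) *For regression with missing covariates, let $\omega_0=(1-\pi)/(1+\pi\|\theta^*\|^2)$. There are universal $c,C$ such that, if $n\ge C(d+\log(1/\delta))/\omega_0^2$ and $\theta^0\in\mathbb B(c\sqrt{\omega_0})$, then*

$$\|\theta^t-\theta^*\|\le\Big(1-\frac{\omega_0}{16}\Big)^t\|\theta^0-\theta^*\|+C\sqrt{\frac{d+\log(1/\delta)}{n\,\omega_0}}.$$

**REMARKS.**

- In part (a), for fixed $\pi_0$, the sample size is linear in the number of parameters and does not involve the condition numbers of the covariances. The results of [2, 12] track the weights explicitly and have basins that grow with the separation, but they require shared or spherical covariances.
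- Part (b) covers every $\pi<1$ and every signal strength. Corollary 6 of [1] uses sample splitting and requires $\pi=O(\|\theta^*\|^{-4})$ for strong signals.

### 4.4. Sharpness

A single model shows that the powers of $\omega$ above are the right ones.

**PROPOSITION 1.** *Consider the mixture $\frac12N(\theta,I)+\frac12N(-\theta,I)$ in any dimension. There are universal $c,C$ such that the following hold.*

(a) *If $\|\theta^*\|\le1$, then $c\|\theta^*\|^2I\preceq J\preceq C\|\theta^*\|^2I$. The origin is a fixed point of $M$ and $M_n$, and it lies in $\mathbb B(C\sqrt\omega)$.*

(b) *Fix $\theta^0$ with $0<\|\theta^0\|\le1/2$, and a radius $0<\rho\le\|\theta^0\|/2$. If $n\le d/(5\|\theta^0\|^4)$, then for every estimator $\hat\theta$ there is a $\theta^*$ with $\|\theta^*-\theta^0\|\le\rho$ for which $\|\hat\theta-\theta^*\|>\rho/16$ with probability at least $1/2$.*

Part (a) shows that the radius $\sqrt\omega$ is optimal. In part (b), every admissible $\theta^*$ has $\omega\asymp\|\theta^0\|^2$. Thus order $d/\omega^2$ samples are needed for any method to reduce the initial error by a constant factor, and Theorem 3 shows that EM does so with that many. Finally, the error $\sqrt{d/(n\omega)}$ equals the minimax rate $\sqrt{d/n}/\|\theta^*\|$ that Wu and Zhou [20] established for this model when $(d/n)^{1/4}\lesssim\|\theta^*\|\lesssim1$.

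## 5. Extension of the results to larger balls

In a particular model, the population update may contract far beyond the radius of Theorem 1. The next result transfers this information to the sample. Its constants may also depend on $\lambda$.

**THEOREM 4.** *Suppose that Condition 1 holds and that, for some $\kappa\in(0,1)$,*

$$\|M(\theta)-\theta^*\|\le\kappa\|\theta-\theta^*\|\qquad\text{for all }\theta\in\mathbb B(r).$$

*For standard EM, suppose also that $Q(\cdot|\theta^*)$ is $\lambda$-strongly concave on $\mathbb B(r)$. Then $\omega\ge1-\kappa$. If*

$$n\ge C\,\frac{d+\log(1/\delta)+\log\log(6/\omega)}{(1-\kappa)^2},$$

*then with probability at least $1-\delta$, for all $\theta^0\in\mathbb B(r)$ and $t\ge0$,*

$$\|\theta^t-\theta^*\|\le\Big(1-\frac{\beta(1-\kappa)}{16}\Big)^t\|\theta^0-\theta^*\|+C\sqrt{\frac{d+\log(1/\delta)}{n\,\omega}}.\tag{5.1}$$

*On the same event, the iterates enter $\mathbb B(c_1\sqrt\omega)$ within $C\log(6/\omega)/(1-\kappa)$ steps, and (4.3)–(4.5) hold with time counted from that entry.*

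**REMARK.** For first-order EM, Conditions 1–3 of [1] imply the contraction hypothesis. For standard EM, the hypotheses of their Theorem 4, in coordinates with $A=I$, imply both contraction and strong concavity. For models satisfying Condition 1, the bound (5.1) can thus be used in place of (1.1). It leaves no empirical process to control, and the factor $1/(1-\kappa)$ becomes $1/\sqrt\omega\le1/\sqrt{1-\kappa}$.

## 6. Proofs

Throughout, $\Delta=\theta-\theta^*$ and $\Delta'=\theta'-\theta^*$. We use three standard facts; see [3] for Bernstein's inequality and related tools.

*Nets.* A subset of a ball of radius $\rho$ in $\mathbb R^d$ has an $\eta$-net with at most $(1+2\rho/\eta)^d$ points. The norm of a vector $w$ is at most twice the maximum of $\langle u,w\rangle$ over a $1/2$-net of the unit sphere. The norm of a positive semidefinite matrix is at most twice the maximum of its quadratic form over a $1/4$-net.

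*Bernstein's inequality.* If $|F|\le T$ and $\mathbb EF^2\le\sigma^2$, then the average of $n$ independent copies of $F$ is within $C(\sigma\sqrt{x/n}+Tx/n)$ of $\mathbb EF$ with probability at least $1-2e^{-x}$.

*Localization.* Let $g:\Omega\to[-\infty,\infty)$ be concave, and differentiable near a closed ball in $\Omega$ with center $z$. If $\langle\nabla g(\theta'),\theta'-z\rangle<0$ on the boundary of the ball, then $g$ attains its maximum over $\Omega$, and every maximizer is a stationary point inside the ball. Indeed, $g$ decreases along each ray from $z$ at and beyond the boundary.

### 6.1. Tail bounds and changes of measure

Let $\nu_\theta$ be the law of an imputed observation: draw $Y$ from its true law, and then draw $X$ from $k_\theta(\cdot|Y)$. Thus $Q(\theta'|\theta)=\mathbb E_{\nu_\theta}\log(f_{\theta'}/f_\theta)$. Let $\mathcal P=\{P_\theta,\nu_\theta:\theta\in\mathbb B(r)\}$, and define

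$$\|F\|_\psi=\inf\Big\{a>0:\sup_{P\in\mathcal P}\mathbb E_Pe^{|F|/a}\le2\Big\},\qquad\|F\|_{(q)}=\sup_{P\in\mathcal P}\|F\|_{L^q(P)}.$$

For $q\ge1$, we have $\|F\|_{(q)}\le Cq\|F\|_\psi$.

**LEMMA 1.** *Under Condition 1, the following hold for all $\theta,\theta'\in\mathbb B(r)$ and all unit vectors $u$.*

(a) *There is $q=q(K,r)\ge1$ such that $\mathbb E_PF\le C(\mathbb E_{P'}F^q)^{1/q}$ for all $P,P'\in\mathcal P$ and $F\ge0$.*

(b) *We have $\|u^THu\|_\psi\le C_0$ and $\|\langle u,s_\theta\rangle\|_\psi\le C_0$. Moreover,*

$$\|\langle u,s_\theta-s_{\theta'}\rangle\|_\psi+\|\log(f_\theta/f_{\theta'})\|_\psi\le C\|\theta-\theta'\|.$$

(c) *If $\|F\|_{(4)}<\infty$, then*

$$\big\|\mathbb E_\theta[F|Y]-\mathbb E_{\theta'}[F|Y]\big\|_{L^2(P_*)}+|\mathbb E_\theta F-\mathbb E_{\theta'}F|\le C\|\theta-\theta'\|\,\|F\|_{(4)}.$$

**PROOF.** We first prove (b) with $\mathcal P$ restricted to the laws $P_\theta$. Let $v$ be the unit vector along $\theta-\theta'$. Since $0\preceq-\nabla^2\log f\preceq H$,

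$$|\langle u,s_\theta-s_{\theta'}\rangle|\le\tfrac12\|\theta-\theta'\|\,(u^THu+v^THv).\tag{6.1}$$

Set $h=\min\{r,K^{-1/2}\}$. Taylor's theorem gives

$$1=\mathbb E_\theta\frac{f_{\theta\pm hu}}{f_\theta}\ge\mathbb E_\theta\exp\Big(\pm h\langle u,s_\theta\rangle-\frac{h^2}2u^THu\Big).$$

By the Cauchy–Schwarz inequality, $\mathbb E_\theta\exp(\pm h\langle u,s_\theta\rangle/2)\le2^{1/4}$. Thus $\langle u,s_\theta\rangle$ is sub-exponential under $P_\theta$, and (6.1) gives the same for $\langle u,s_{\theta'}\rangle$ under $P_\theta$. Integrating the score along a segment bounds the log-likelihood ratio. This proves the restricted form of (b).

It follows that $\mathbb E_\theta(f_{\theta'}/f_\theta)^{1+c}=\mathbb E_{\theta'}(f_{\theta'}/f_\theta)^c\le2$ for some $c>0$. Next,

$$\frac{d\nu_\theta}{dP_\theta}=\mathbb E_\theta\Big[\frac{f_*}{f_\theta}\Big|Y\Big],\qquad\frac{dP_\theta}{d\nu_\theta}=\mathbb E_*\Big[\frac{f_\theta}{f_*}\Big|Y\Big].$$

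By Jensen's inequality, these densities have $(1+c)$th moments at most $2$ under $P_\theta$ and $\nu_\theta$, respectively. Any two members of $\mathcal P$ are joined by at most three of these changes of measure, so Hölder's inequality gives (a). Applying (a) to $e^{|F|/a}$ with $P'=P_*$, followed by Jensen's inequality, extends (b) to all of $\mathcal P$.

For (c), differentiate in the direction $v$:

$$\partial_v\mathbb E_\theta[F|y]=\operatorname{Cov}_\theta\big(F,\langle v,s_\theta\rangle\,\big|\,y\big),\qquad\partial_v\mathbb E_\theta F=\mathbb E_\theta[F\langle v,s_\theta\rangle].\tag{6.2}$$

The $L^2(P_*)$ norm of the first expression and the absolute value of the second are at most $\|F\|_{(4)}\|\langle v,s_\theta\rangle\|_{(4)}$. Integration along the segment proves (c).

To justify the differentiation, note that for $\theta$ near $\theta_0\in\mathbb B(r)$,

$$f_\theta\le f_{\theta_0}e^{\|\theta-\theta_0\|\|s_{\theta_0}\|},\qquad\|s_\theta\|\le\|s_{\theta_0}\|+\|\theta-\theta_0\|\|H\|.$$

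Both $\|s_{\theta_0}\|$ and $\|H\|$ have a finite exponential moment under $P_{\theta_0}$. A finite cover of $\mathbb B(r)$ therefore gives a $P_*$-integrable envelope for $(f_\theta/f_*)(1+\|s_\theta\|+\|H\|+|F|)^2$. This envelope is $k_*(\cdot|y)$-integrable for almost every $y$, and dominated convergence applies. □

The same domination gives the usual identities $\mathbb E_\theta s_\theta=0$, $\mathbb E_\theta\nabla^2\log f_\theta=-\mathbb E_\theta s_\theta s_\theta^T$ and $\nabla\ell_n(\theta)=\nabla Q_n(\theta|\theta)$ on $\mathbb B(r)$.

### 6.2. Proof of Theorem 1

The following expansion has a remainder that is small in the directions where the information is small.

**LEMMA 2.** *For $\theta,\theta'\in\mathbb B(r)$, we have $\nabla Q(\theta|\theta)=-J\Delta+R_0$, where for all $u\in\mathbb R^d$,*

$$|\langle u,R_0\rangle|\le C\big(\|u\|_J\|\Delta\|^2+\|u\|\,\|\Delta\|\,\|\Delta\|_J+\|u\|\,\|\Delta\|^3\big).\tag{6.3}$$

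*Moreover,*

$$\|\nabla^2Q(\theta'|\theta)+A\|\le C(\|\Delta\|+\|\Delta'\|).\tag{6.4}$$

**PROOF.** Lemma 1(b) gives $\|R_0\|\le C$, so it suffices to prove (6.3) for $\|\Delta\|\le c$. Write

$$\Lambda_\theta-1=\langle\Delta,m_*\rangle+g_1,\qquad\langle u,m_\theta\rangle=\langle u,m_*\rangle+g_2.$$

With $\Gamma=\log(f_\theta/f_*)$, we have $g_1=\mathbb E_*[e^\Gamma-1-\langle\Delta,s_*\rangle\,|\,Y]$ and

$$|e^\Gamma-1-\langle\Delta,s_*\rangle|\le\tfrac12\Gamma^2e^{|\Gamma|}+\tfrac12\Delta^TH\Delta.$$

Since $\|\Gamma\|_\psi\le C\|\Delta\|$, it follows that $\|g_1\|_{L^2(P_*)}\le C\|\Delta\|^2$. Parts (b) and (c) of Lemma 1 give $\|g_2\|_{L^2(P_*)}\le C\|u\|\|\Delta\|$.

Now $\nabla Q(\theta|\theta)=\mathbb E_*m_\theta$, and $\mathbb E_*[\Lambda_\theta m_\theta]=\mathbb E_\theta s_\theta=0$. Hence

$$\langle u,\nabla Q(\theta|\theta)\rangle=-\mathbb E_*\big[(\langle u,m_*\rangle+g_2)(\langle\Delta,m_*\rangle+g_1)\big].$$

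The leading term is $-u^TJ\Delta$. Applying the Cauchy–Schwarz inequality to the other three terms gives (6.3).

For (6.4), let $u$ be a unit vector and $F=u^T\nabla^2\log f_{\theta'}\,u$. Lemma 1(c) gives

$$u^T\nabla^2Q(\theta'|\theta)u=\mathbb E_{\nu_\theta}F=\mathbb E_*F+O(\|\Delta\|)=\mathbb E_{\theta'}F+O(\|\Delta\|+\|\Delta'\|).$$

Using part (c) and then part (b),

$$-\mathbb E_{\theta'}F=\mathbb E_{\theta'}\langle u,s_{\theta'}\rangle^2=\mathbb E_*\langle u,s_{\theta'}\rangle^2+O(\|\Delta'\|)=u^TAu+O(\|\Delta'\|).\qquad\square$$

We claim that, for $\|\Delta\|\le c$,

$$M(\theta)-\theta^*=(I-J)\Delta+R,\qquad\text{where }R\text{ satisfies the bound (6.3)}.\tag{6.5}$$

For first-order EM, this is Lemma 2, and it holds on all of $\mathbb B(r)$.

For standard EM, where $A=I$, Lemma 2 gives

$$\nabla Q(\theta'|\theta)=(I-J)\Delta-\Delta'+O(\|\Delta\|^2+\|\Delta'\|^2).$$

If $\|\Delta'\|=\rho>0$ is small and $\rho\ge2\|\Delta\|$, then $\langle\nabla Q(\theta'|\theta),\Delta'\rangle\le-\rho^2/2+C\rho^3<0$. By localization, $M(\theta)$ exists and $\|M(\theta)-\theta^*\|\le2\|\Delta\|$.

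Put $h=M(\theta)-\theta$. Stationarity and (6.4) give $h=-J\Delta+R_0+R'$, where $\|R'\|\le C\|\Delta\|\|h\|\le C\|\Delta\|^2$. Thus $\|h\|\le C(\|\Delta\|_J+\|\Delta\|^2)$. Substituting this back into the bound on $R'$ shows that $R_0+R'$ satisfies (6.3), which proves (6.5).

We now apply (6.3) with $u=(I-J)\Delta$, and use (2.1) and $\|R\|\le C\|\Delta\|^2$. This yields

$$\|M(\theta)-\theta^*\|^2\le\|\Delta\|^2-\beta\|\Delta\|_J^2+C\|\Delta\|_J\|\Delta\|^2+C\|\Delta\|^4.$$

Young's inequality gives (3.1). If $C\|\Delta\|^2\le\beta\omega/4$, the right side of (3.1) is at most $(1-\beta\omega/2)\|\Delta\|^2$, and (3.2) follows. □

Smallness of $\Delta$ was used only to place $M(\theta)$ in $\mathbb B(r)$ within distance $2\|\Delta\|$ of $\theta^*$. Under the hypothesis of Theorem 4, both (3.1) and (6.5) therefore hold on all of $\mathbb B(r)$.

### 6.3. Proof of Theorem 2

Set $\eta=\varepsilon^2$ and $T=2C_0L$, so that $e^{-T/C_0}=\varepsilon^2$. Recall that $n\varepsilon^2=d+\log(1/\delta)$. For a complete sample $(x_1,\dots,x_n)$, define

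$$\Psi_1=\sup_{\theta'\in\mathbb B(r),\,\|u\|=1}\ \sum_{i=1}^n\big(|\langle u,s_{\theta'}(x_i)\rangle|-T\big)_+,\qquad\Psi_2=\eta\Big\|\sum_{i=1}^nH(x_i)\Big\|,\qquad\Psi=\Psi_1+\Psi_2.$$

For unit $u$ and $\theta',\theta''\in\mathbb B(r)$ with $\|\theta'-\theta''\|\le\eta$, the definitions and (6.1) give

$$\sum_i|\langle u,s_{\theta'}(x_i)\rangle|\le nT+\Psi_1,\qquad\sum_i|\langle u,s_{\theta'}(x_i)-s_{\theta''}(x_i)\rangle|\le\Psi_2.\tag{6.6}$$

Let $\Pi_\theta=\bigotimes_ik_\theta(\cdot|y_i)$ be the conditional law of the imputed sample, and write $\Pi_\theta F$ for the integral of $F$ under it. The next lemma is the central step.

**LEMMA 3.** *If $\varepsilon\le c$, then with probability at least $1-\delta/3$,*

$$\sup_{\theta\in\mathbb B(r)}\Pi_\theta\Psi\le Cn\varepsilon^2L.$$

**PROOF.** *An exponential moment at a fixed parameter.* Take the product of $\eta$-nets of $\mathbb B(r)$ and of the unit sphere. It has at most $e^{CdL}$ points. Let $\Psi_0$ be the maximum over this set of the sum defining $\Psi_1$. By (6.6),

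$$\Psi_1\le\Psi_0+\eta(nT+\Psi_1)+\Psi_2.$$

Since $\eta\le1/2$, we obtain $\Psi\le2\Psi_0+3\Psi_2+2\eta nT$.

Fix $\theta_0\in\mathbb B(r)$, and let the $x_i$ be i.i.d. with law $\nu_{\theta_0}$. If $\|F\|_\psi\le C_0$, then $\mathbb Ee^{(|F|-T)_+/C_0}\le1+2\varepsilon^2$. Hence

$$\mathbb Ee^{\Psi_0/C_0}\le e^{CdL}(1+2\varepsilon^2)^n.$$

A $1/4$-net of the sphere and Jensen's inequality give $\mathbb Ee^{\Psi_2/(2C_0)}\le9^d2^{\eta n}$. With $\tau=1/(24C_0)$, the Cauchy–Schwarz inequality now yields

$$\mathbb E_*\big[\Pi_{\theta_0}e^{2\tau\Psi}\big]=\mathbb E_{\nu_{\theta_0}^{\otimes n}}e^{2\tau\Psi}\le e^{Cn\varepsilon^2L}.$$

By Markov's inequality and a union bound, with probability at least $1-\delta/3$,

$$\Pi_{\theta_0}e^{2\tau\Psi}\le e^{Cn\varepsilon^2L}\qquad\text{for all }\theta_0\text{ in the }\eta\text{-net of }\mathbb B(r).\tag{6.7}$$

*Transfer to all parameters.* Given $\theta\in\mathbb B(r)$, choose $\theta_0$ in the net with $\|\theta-\theta_0\|\le\eta$, and put $\Gamma=\sum_i\log(f_\theta/f_{\theta_0})(x_i)$. By the definition of $k_\theta$,

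$$\frac{d\Pi_\theta}{d\Pi_{\theta_0}}=\frac{e^\Gamma}{\Pi_{\theta_0}e^\Gamma}.$$

Integrating the first bound in (6.6) along the segment from $\theta_0$ to $\theta$ gives $|\Gamma|\le\eta(nT+\Psi)\le\eta nT+\tau\Psi$, because $\eta\le\tau$. Two applications of Jensen's inequality then give

$$e^{\tau\Pi_\theta\Psi}\le\Pi_\theta e^{\tau\Psi}\le\big(\Pi_{\theta_0}e^{\tau\Psi+\Gamma}\big)\big(\Pi_{\theta_0}e^{-\Gamma}\big)\le e^{2\eta nT}\big(\Pi_{\theta_0}e^{2\tau\Psi}\big)^2.$$

The claim follows from (6.7). □

We also need a bound on the score at the truth.

**LEMMA 4.** *If $\varepsilon\le c$, then $\|\xi\|\le C\varepsilon$ with probability at least $1-\delta/3$. If $\varepsilon\le c\omega$, then $\|\xi\|_{J^{-1}}\le C\varepsilon$ with probability at least $1-\delta/3$.*

**PROOF.** For the second claim, let $V=\langle J^{-1/2}u,m_*(Y)\rangle$ with $\|u\|=1$. This variable has mean zero and variance one, and $\mathbb Ee^{c\sqrt\omega|V|}\le2$ by Lemma 1(b) and Jensen's inequality. Therefore

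$$\mathbb Ee^{\varepsilon V}\le1+\frac{\varepsilon^2}2+\varepsilon^3\|V\|_{L^2}\big\|V^2e^{\varepsilon|V|}\big\|_{L^2}\le1+\frac{\varepsilon^2}2+\frac{C\varepsilon^3}\omega\le e^{C\varepsilon^2}.$$

The probability that $\langle u,J^{-1/2}\xi\rangle>C'\varepsilon$ is thus at most $e^{-(C'-C)n\varepsilon^2}$. A union bound over a $1/2$-net of the sphere proves the claim. For the first claim, use $V=\langle u,m_*(Y)\rangle$, which has variance at most $2$, and replace $\omega$ by $1$. □

We now prove (4.1), working on the event of Lemma 3. Fix $u$ in a $1/2$-net of the sphere. Let $[\,\cdot\,]_T$ denote clipping to $[-T,T]$. For $z=(\theta',\theta)\in\mathbb B(\rho)^2$, define

$$\phi_z(y)=\mathbb E_\theta\big[[\langle u,s_{\theta'}\rangle]_T\,\big|\,y\big],\qquad G(z)=\frac1n\sum_i\phi_z(y_i)-\mathbb E_*\phi_z.$$

We have $|\phi_z|\le T$. Since clipping is 1-Lipschitz and does not increase absolute values, Lemma 1 gives

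$$\|\phi_z-\phi_{z'}\|_{L^2(P_*)}\le C\|z-z'\|.\tag{6.8}$$

*The clipping error.* For every $z$,

$$|\langle u,D(z)\rangle-G(z)|\le\frac{\Pi_\theta\Psi}n+\mathbb E_{\nu_\theta}\big(|\langle u,s_{\theta'}\rangle|-T\big)_+\le C\varepsilon^2L.\tag{6.9}$$

*Oscillation at scale $\eta$.* Moving $\theta'$ by at most $\eta$ changes the empirical mean of $\phi_z$ by at most $\Pi_\theta\Psi_2/n$, by (6.6). By (6.2), the derivative of this empirical mean with respect to $\theta$, in a unit direction $v$, has absolute value at most

$$\frac{2T}n\sum_i\mathbb E_\theta\big[|\langle v,s_\theta\rangle|\,\big|\,y_i\big]\le2T\Big(T+\frac{\Pi_\theta\Psi}n\Big)\le CL^2.$$

Using (6.8) for the population mean, we conclude that

$$|G(z)-G(z')|\le C\varepsilon^2L^2\qquad\text{whenever }\|z-z'\|\le\eta.\tag{6.10}$$

*Chaining down to scale $\eta$.* Let $z^*=(\theta^*,\theta^*)$ and $\mathcal N_0=\{z^*\}$. For $j\ge1$, let $\mathcal N_j$ be a $2^{1-j}\rho$-net of $\mathbb B(\rho)^2$ with $\log|\mathcal N_j|\le Cdj$. Let $j_0\le CL$ be the least $j\ge0$ with $2^{1-j}\rho\le\eta$.

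Apply Bernstein's inequality, with $x=Cjn\varepsilon^2$, to each pair $(z,z')\in\mathcal N_j\times\mathcal N_{j-1}$ such that $\|z-z'\|\le6\cdot2^{-j}\rho$. Take a union bound over these pairs, over $j\ge1$ and over $u$. With probability at least $1-\delta/3$, all such pairs satisfy

$$|G(z)-G(z')|\le C\big(2^{-j}\sqrt j\,\rho\varepsilon+jT\varepsilon^2\big).$$

Join an arbitrary $z$ to $z^*$ through its nearest points in $\mathcal N_{j_0},\dots,\mathcal N_0$. Summing the last bound over $j\le j_0$ and using (6.10) gives

$$|G(z)-G(z^*)|\le C(\rho\varepsilon+\varepsilon^2L^3).$$

Since $D(z^*)=\xi$, the bound (4.1) follows from (6.9) on maximizing over $u$. Lemma 4 bounds $\|\xi\|$, and the three failure probabilities sum to at most $\delta$. □

### 6.4. Proof of Theorem 3

We work in $\mathbb B(a\sqrt\omega)\subseteq\mathbb B(r)$, and write (4.2) as $\varepsilon\le a'\omega$. The constant $a\le1$ is chosen small first, and $a'\le a$ is then chosen small in terms of $a$. The constants $C$ in this proof depend on neither. Note that $\zeta\le C\varepsilon\le Ca'\omega$.

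*The good event.* Let $\rho_0=\varepsilon/\sqrt\omega$. Apply Theorem 2 with radius $\min\{2^j\rho_0,r\}$ and failure probability $2^{-j-2}\delta$, for $j=0,1,\dots$ until the radius reaches $r$. Only $j\le CL$ occur. The value $\varepsilon_j$ that replaces $\varepsilon$ satisfies $\varepsilon\le\varepsilon_j\le\sqrt{j+3}\,\varepsilon\le c$. Since $\rho_0\varepsilon=\sqrt\omega\rho_0^2$, the $j$th bound is at most

$$C\big(\sqrt\omega\,(2^j\rho_0)^2+\varepsilon^2L^4\big).$$

For given $\theta,\theta'$, use the smallest of these balls that contains both. Together with Lemma 4, this shows that with probability at least $1-\delta$,

$$\|\xi\|_{J^{-1}}\le C\varepsilon,\qquad\|D(\theta',\theta)-\xi\|\le C\sqrt\omega\,\big(\|\Delta\|^2+\|\Delta'\|^2+\zeta\big)\quad\text{for all }\theta,\theta'\in\mathbb B(r).\tag{6.11}$$

The rest of the proof is deterministic. From (6.11),

$$\|\bar\theta-\theta^*\|_J\le C\varepsilon,\qquad\|\bar\theta-\theta^*\|\le C\varepsilon/\sqrt\omega\le a\sqrt\omega/8.\tag{6.12}$$

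*Expansion about $\bar\theta$.* Let $\theta,\theta'\in\mathbb B(a\sqrt\omega)$, and put $e=\theta-\bar\theta$ and $h=\theta'-\theta$. We have $\|\Delta\|_J\le\|e\|_J+C\varepsilon$ and $\|\Delta\|/\sqrt\omega\le\min\{a,\|\Delta\|_J/\omega\}$. Hence

$$\|\Delta\|^2\le\frac{\|\Delta\|\|\Delta\|_J}{\sqrt\omega}\le a\|e\|_J+\frac{C\varepsilon}\omega\big(\|e\|_J+C\varepsilon\big)\le C(a\|e\|_J+\zeta).\tag{6.13}$$

Since $-J\Delta+\xi=-Je$, Lemma 2 gives $\nabla\ell_n(\theta)=-Je+R_0+(D(\theta,\theta)-\xi)$. By (6.3), $\|R_0\|_{J^{-1}}\le C\|\Delta\|\|\Delta\|_J/\sqrt\omega$. Combining this with (6.11) and (6.13), we obtain

$$\|\nabla\ell_n(\theta)+Je\|_{J^{-1}}\le C(a\|e\|_J+\zeta).\tag{6.14}$$

Next, $\|\Delta'\|^2\le2\|\Delta\|^2+2\|h\|^2$ and $\|h\|\le3a$. Thus (6.4), (6.11) and (6.13) give

$$\|\nabla Q_n(\theta'|\theta)-\nabla\ell_n(\theta)+Ah\|\le C\sqrt\omega\,\big(a\|e\|_J+a\|h\|+\zeta\big).\tag{6.15}$$

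*One step of the algorithm.* Let $\mathcal S=\{\theta:\|\theta-\bar\theta\|\le a\sqrt\omega/4\}$. By (6.12),

$$\mathbb B(a\sqrt\omega/8)\subseteq\mathcal S\subseteq\mathbb B(a\sqrt\omega/2).$$

We take $c_1=a/8$. We claim that for $\theta\in\mathcal S$ the update exists, and that $e^+=M_n(\theta)-\bar\theta$ satisfies

$$e^+=(I-J)e+R,\qquad\|R\|_{J^{-1}}\le C(a\|e\|_J+\zeta).\tag{6.16}$$

For first-order EM, this is (6.14). For standard EM, let $z=\theta-Je$, which lies in $\mathcal S$ by (2.1). The ball of radius $a\sqrt\omega/2$ about $z$ is contained in $\mathbb B(a\sqrt\omega)$. On this ball, (6.14) and (6.15) give

$$\nabla Q_n(\theta'|\theta)=-(\theta'-z)+R,\qquad\|R\|_{J^{-1}}\le C(a\|e\|_J+a\|h\|+\zeta).$$

In particular, $\|R\|\le C(a^2\sqrt\omega+\zeta)<a\sqrt\omega/2$. By localization, $M_n(\theta)$ exists and is a stationary point in this ball. At that point $h=-Je+R$, so $\|h\|\le\sqrt2(\|e\|_J+\|R\|_{J^{-1}})$. For small $a$, the term $a\|h\|$ can be absorbed, which proves (6.16).

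*The Euclidean bound.* By (2.1), (6.16) and Young's inequality, for small $a$,

$$\begin{aligned}\|e^+\|^2&\le\|e\|^2-\beta\|e\|_J^2+2\|e\|_J\|R\|_{J^{-1}}+2\|R\|_{J^{-1}}^2\\&\le\|e\|^2-\frac\beta2\|e\|_J^2+C\zeta^2.\end{aligned}\tag{6.17}$$

The right side is at most $(1-\beta\omega/2)\|e\|^2+C(a'\omega)^2$. For small $a'$, the update therefore maps $\mathcal S$ into itself. Iterating (6.17) gives

$$\|\theta^t-\bar\theta\|^2\le(1-\beta\omega/2)^t\|\theta^0-\bar\theta\|^2+C\zeta^2/\omega.$$

Together with (6.12) and $\zeta\le C\varepsilon$, this proves (4.3).

*The Fisher norm bounds.* We first show that, for $\theta\in\mathcal S$,

$$\ell_n(M_n(\theta))-\ell_n(\theta)\ge-C\omega\big(a^2\|e\|_J^2+\zeta^2\big).\tag{6.18}$$

By Jensen's inequality, the left side is at least $Q_n(M_n(\theta)|\theta)$. For standard EM this is nonnegative, since $Q_n(\theta|\theta)=0$. For first-order EM, put $h=\nabla\ell_n(\theta)$ and integrate (6.15) from $\theta$ to $\theta+h$. Using $A\preceq(2-\beta)I$, we get

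$$Q_n(\theta+h|\theta)\ge\frac\beta2\|h\|^2-C\sqrt\omega\,\big(a\|e\|_J+a\|h\|+\zeta\big)\|h\|.$$

For small $a$, Young's inequality gives (6.18).

Now define the potential

$$\Phi(\theta)=\ell_n(\bar\theta)-\ell_n(\theta)+\omega\|e\|^2.$$

Integrating (6.14) from $\bar\theta$ to $\theta$ shows that $\ell_n(\bar\theta)-\ell_n(\theta)$ differs from $\frac12\|e\|_J^2$ by at most $C(a\|e\|_J^2+\zeta\|e\|_J)$. Since $\omega\|e\|^2\le\|e\|_J^2$, it follows that

$$\tfrac14\|e\|_J^2-C\zeta^2\le\Phi(\theta)\le2\|e\|_J^2+C\zeta^2.\tag{6.19}$$

Combining (6.17)–(6.19), for small $a$,

$$\Phi(M_n(\theta))\le\Phi(\theta)-\frac{\beta\omega}4\|e\|_J^2+C\omega\zeta^2\le\Big(1-\frac{\beta\omega}8\Big)\Phi(\theta)+C\omega\zeta^2.$$

Iterating this inequality and using (6.19) again,

$$\|\theta^t-\bar\theta\|_J^2\le8(1-\beta\omega/8)^t\|\theta^0-\bar\theta\|_J^2+C\zeta^2.$$

This proves (4.5), and (4.4) then follows from (6.12). □

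### 6.5. Proof of Theorem 4

Letting $\Delta\to0$ in (6.5) gives $\|I-J\|\le\kappa$, and hence $\omega\ge1-\kappa$.

*The good event.* Let $r_1=c_1\sqrt\omega\le r$. There are $N\le C\log(6/\omega)$ radii of the form $2^{-j}r$, $j\ge0$, that are at least $r_1$. Let $\varepsilon_1$ be the value of $\varepsilon$ for failure probability $\delta/(2N)$. The sample size condition gives $\varepsilon_1\le a'(1-\kappa)$, where $a'$ can be made as small as needed. In particular, $\varepsilon_1\le Cr_1^2$, so that $\varepsilon_1^2\log^3(1/\varepsilon_1)\le C\varepsilon_1r_1$.

Apply Theorem 2 at each of these radii, and Theorem 3 with failure probability $\delta/2$. With probability at least $1-\delta$, the conclusions of Theorem 3 hold, $\|\xi\|_{J^{-1}}\le C\varepsilon_1$ by (6.11), and

$$\|D(\theta',\theta)-\xi\|\le C\varepsilon_1\max\{\|\Delta\|,\|\Delta'\|,r_1\}\qquad\text{for all }\theta,\theta'\in\mathbb B(r).\tag{6.20}$$

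*Comparing the two updates.* Fix $\theta$ with $\rho=\|\Delta\|\in[r_1,r]$. Then $\varepsilon_1\le C\rho^2$. We claim that

$$\|M_n(\theta)-M(\theta)-\xi\|\le C\varepsilon_1\rho.\tag{6.21}$$

For first-order EM, this is (6.20). For standard EM, take $\theta'\in\mathbb B(r)$ and a unit vector $u$, and let $F=-u^T\nabla^2\log f_{\theta'}\,u\ge0$. Lemma 1 and the Cauchy–Schwarz inequality give

$$\lambda\le\mathbb E_*F\le C(\mathbb E_{\nu_\theta}F^q)^{1/q}\le C\big(\mathbb E_{\nu_\theta}F\cdot\mathbb E_{\nu_\theta}F^{2q-1}\big)^{1/(2q)}\le C(\mathbb E_{\nu_\theta}F)^{1/(2q)}.$$

Thus $Q(\cdot|\theta)$ is $c$-strongly concave on $\mathbb B(r)$. Its gradient vanishes at $M(\theta)\in\mathbb B(\kappa r)$, and $\|D\|\le C\varepsilon_1$ by (6.20). Localization therefore applies to $Q_n(\cdot|\theta)$ on a ball of radius $C'\varepsilon_1$ about $M(\theta)$, which lies in $\mathbb B(r)$ for small $a'$. Hence $M_n(\theta)$ exists and $\|M_n(\theta)-M(\theta)\|\le C'\varepsilon_1\le C\rho$. The two stationarity conditions give

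$$0=\nabla Q(M_n(\theta)|\theta)-\nabla Q(M(\theta)|\theta)+D(M_n(\theta),\theta).$$

By (6.4), the difference of gradients equals $-(M_n(\theta)-M(\theta))+O(\rho\varepsilon_1)$. Now (6.20) gives (6.21).

*Contraction outside $\mathbb B(r_1)$.* By (6.5), $\|M(\theta)-\theta^*\|_J\le\|\Delta\|_J+C\rho^2$. We expand the square using (6.21), and bound $\langle\xi,M(\theta)-\theta^*\rangle$ by $\|\xi\|_{J^{-1}}\|M(\theta)-\theta^*\|_J$. Since $\varepsilon_1^2\le C\varepsilon_1\rho^2$, this gives

$$\|M_n(\theta)-\theta^*\|^2\le\|M(\theta)-\theta^*\|^2+C\varepsilon_1\big(\|\Delta\|_J+\rho^2\big).\tag{6.22}$$

Choose $C_1$ so that the last term of (3.1) is at most $\frac\beta4\|\Delta\|_J^2$ whenever $\|\Delta\|_J>C_1\rho^2$. There are two cases.

If $\|\Delta\|_J\le C_1\rho^2$, the contraction hypothesis bounds the right side of (6.22) by $(\kappa^2+C\varepsilon_1)\rho^2$.

If $\|\Delta\|_J>C_1\rho^2$, then (3.1) and Young's inequality bound it by

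$$\rho^2-\frac\beta4\|\Delta\|_J^2+C\varepsilon_1^2+C\varepsilon_1\rho^2\le\Big(1-\frac{\beta\omega}4+C\varepsilon_1\Big)\rho^2.$$

For small $a'$, both bounds are at most $(1-\beta(1-\kappa)/8)\rho^2$. The distance to $\theta^*$ therefore shrinks by the factor $1-\beta(1-\kappa)/16$ at each step until the iterates enter $\mathbb B(r_1)$. This takes at most $C\log(6/\omega)/(1-\kappa)$ steps. From that time on Theorem 3 applies, and (5.1) follows because $\kappa_0\le1-\beta(1-\kappa)/16$. □

### 6.6. Proofs of the corollaries

**Proof of Corollary 1.** By (3.3), $\Omega$ contains the open ball of radius $1/b$ about $\theta^*$. We have $-\nabla^2\log f_\theta=\operatorname{Cov}_\theta(S)$. Put $S_0=S-\mathbb E_*S$, and note that $\mathbb E_*e^{\langle\Delta,S_0\rangle}\ge1$. For $\|\Delta\|\le1/(4b)$ and a unit vector $u$,

$$\operatorname{Var}_\theta\langle u,S\rangle\le\mathbb E_*\big[\langle u,S_0\rangle^2e^{\langle\Delta,S_0\rangle}\big]\le(48b^4)^{1/2}\,2^{1/2}\le10b^2.$$

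Thus we may take $H=10b^2I$. □

The next two proofs use the following bound. Suppose that $A=I$, and that some function of $Y$ equals $Z$ except with probability $p_e$. Let $X'$ be a conditionally independent copy of $X$ given $Y$, so that $X'\ne X$ with probability at most $2p_e$. For a unit vector $u$ and $V=\langle u,s_*\rangle$,

$$1-u^TJu=\tfrac12\mathbb E_*\big(V(X)-V(X')\big)^2\le2\|V\|_{L^4(P_*)}^2\sqrt{2p_e}.\tag{6.23}$$

**Proof of Corollary 2.** Given the label, $V=\langle u,S-\mathbb E_*S\rangle$ is a polynomial of degree at most two in a Gaussian vector, and its conditional second moment is at most $1/\pi_0$. Such polynomials satisfy $\|V\|_{L^q}\le(q-1)\|V\|_{L^2}$ for $q\ge2$ ([10], Theorem 5.10). This gives (3.3) with $b=C/\sqrt{\pi_0}$. Then (6.23) gives $1-\omega\le C\sqrt{p_e}/\pi_0$, which is at most $1/2$ when $p_e\le c\pi_0^2$. The last claim follows from Corollary 1. □

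**Proof of Corollary 3.** The negative complete-data Hessian is $I$ for the Gaussian mixture and $WW^T$ for the two regression models. Hence $A=I$. Condition 1 holds with $K=3$, because $e^{1/3}\le2$ and $\mathbb Ee^{\langle u,W\rangle^2/3}=\sqrt3$.

In both mixtures, the hidden sign can be guessed with an error probability that depends only on $\|\theta^*\|$ and tends to zero as $\|\theta^*\|\to\infty$. By (6.23), $\omega\ge1/2$ once $\|\theta^*\|$ exceeds a universal constant.

For smaller nonzero $\theta^*$, put $v=\theta^*/\|\theta^*\|$ and let $u$ be a unit vector. By (6.2), a function $F$ of the observed data satisfies

$$\partial_u\mathbb E_\theta F\big|_{\theta=\theta^*}=\mathbb E_*[F\langle u,m_*\rangle]\le\|F\|_{L^2(P_*)}\|u\|_J.$$

For the Gaussian mixture, take $F=\langle u,Y\rangle\langle v,Y\rangle$, whose mean is $\langle u,v\rangle+\langle u,\theta\rangle\langle v,\theta\rangle$. For the mixture of regressions, take $F=\langle u,W\rangle\langle v,W\rangle U^2$, whose mean is $\langle u,v\rangle(1+\|\theta\|^2)+2\langle u,\theta\rangle\langle v,\theta\rangle$. In each case the derivative is at least $\|\theta^*\|$, and $\|F\|_{L^2(P_*)}$ is bounded by a universal constant. Hence $\omega\ge c\|\theta^*\|^2$.

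For missing covariates, let $O$ be the set of observed coordinates. Given $(O,W_O)$, the response is Gaussian with mean $\langle\theta_O,W_O\rangle$ and variance $1+\|\theta_{O^c}\|^2$. The Fisher information is the sum of a term from the mean and a nonnegative term from the variance. Keeping the first and applying Jensen's inequality,

$$u^TJu\ge\mathbb E\frac{\|u_O\|^2}{1+\|\theta^*_{O^c}\|^2}=(1-\pi)\sum_ju_j^2\,\mathbb E\Big[\frac1{1+\|\theta^*_{O^c}\|^2}\,\Big|\,j\in O\Big]\ge\frac{(1-\pi)\|u\|^2}{1+\pi\|\theta^*\|^2}.\qquad\square$$

### 6.7. Proof of Proposition 1

The lower bound on $J$ is in Corollary 3. Since $m_*(Y)=Y\tanh\langle\theta^*,Y\rangle-\theta^*$ has mean zero, for a unit vector $u$ we have

$$u^TJu\le\mathbb E_*\big[\langle u,Y\rangle^2\langle\theta^*,Y\rangle^2\big]\le C\|\theta^*\|^2.$$

Both updates average $Y\tanh\langle\theta,Y\rangle$, which vanishes at $\theta=0$. This proves (a).

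For (b), draw $\theta^*$ uniformly from the ball of radius $\rho$ about $\theta^0$. The likelihood ratio of the mixture with respect to $N(0,I)$ is $e^{-\|\theta\|^2/2}\cosh\langle\theta,y\rangle$, and its second moment under $N(0,I)$ is $\cosh\|\theta\|^2$. The Kullback–Leibler divergence of the mixture from $N(0,I)$ is therefore at most $\log\cosh\|\theta\|^2\le\|\theta\|^4/2$. Hence the mutual information $\mathcal I$ between $\theta^*$ and the sample satisfies

$$\mathcal I\le3n\|\theta^0\|^4\le d\log2.$$

If $\theta^*$ were independent of the sample, the event $\|\hat\theta-\theta^*\|\le\rho/16$ would have probability at most $16^{-d}$. By the data processing inequality, as in Fano's lemma, its actual probability is at most

$$\frac{\mathcal I+\log2}{d\log16}\le\frac12.$$

The same bound must then hold for some fixed $\theta^*$ in the ball. □

## 7. Discussion

For a smooth and concave complete-data log-likelihood, the local behavior of EM is governed by the information gap. The same number that gives the classical asymptotic rate also gives a radius of convergence, a sufficient sample size and a finite-sample error bound, each of optimal order over the class. To analyze a new observation mechanism, it is enough to bound one Fisher information matrix at one point.

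The results have limits. They are local, and they assume a correctly specified model. Condition 1 is not among the hypotheses of the abstract theorems in [1], although all three of their examples satisfy it. Our constants depend on $K$ and $r$, so an analysis tailored to one model can do better when a mixing weight is very small or the basin is very large. We also do not prove that the sample likelihood has a unique stationary point in the basin, only that all such points lie within a second-order distance of each other.

Two questions seem natural. Theorem 2 and inequality (3.1) remain valid when $\omega=0$, and may lead to general rates for singular models. Under misspecification, the cancellation behind Lemma 2 is lost, and we do not know what replaces the radius $\sqrt\omega$.
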